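# Between importance sampling and delayed acceptance: how many rounds does it take to correct an approximate MCMC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate Markov chain may be corrected by importance sampling (IS), which computes all the expensive likelihood estimates in one parallel round, or by delayed acceptance (DA), which computes them one at a time. We ask what can be achieved in $r$ rounds, when the approximate chain is free but accessible only by simulation. If the weights are bounded by $M$ and the DA chain has spectral gap at least $\gamma$, we show that the minimax variance per likelihood estimate is, up to constant factors,
$$\gamma^{-1}(\gamma M)^{\exp(-\Theta(\max\{s,\sqrt s\}))},\qquad s=\gamma(r-1).$$
Hence of the order of $\gamma^{-1}\log\log(\gamma M)$ rounds are necessary and sufficient to be as efficient as DA, however large the sample. The square root disappears if the final weights must be non-negative. With unbounded weights, the same formula holds with $M$ a median of the weights once $s$ is large, and the root-$n$ rate is impossible when $s$ is small.

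## 1. Introduction

In many Bayesian models, a Markov chain Monte Carlo (MCMC) sampler for an approximate posterior is cheap, while unbiased estimates of the true likelihood are expensive. Vihola, Helske and Franks [21] compare two ways of combining these ingredients. The IS correction runs the approximate chain first and weights its output afterwards. The DA correction inserts an accept-reject step after every move. The first benefit they list for IS is that its expensive part can be done in parallel, and they note that DA may be more robust to a poor approximation.

These methods are the two ends of a scale: with $n$ likelihood estimates, IS needs one round and DA needs $n$. We ask how many rounds are really needed to obtain the efficiency of DA. The answer does not grow with $n$. It is the relaxation time of DA multiplied by the *iterated* logarithm of the size of the weights. We determine the whole trade-off between rounds and variance, up to absolute constants which appear also in the exponent.

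### 1.1. Related work

Delayed acceptance is described in [6]. The closest comparison of IS and DA is that of Franks and Vihola [9], who bound one asymptotic variance in terms of the other and show that either method can be arbitrarily better. Mathé and Novak [15] prove that IS is order-optimal when only a bound on the weights is known, and that a Metropolis algorithm beats all non-adaptive methods for certain log-concave targets. These results concern the two ends of our scale. We know of no earlier bounds in between.

Limits to parallel sampling have been proved for multiproposal kernels [17] and for log-concave sampling with oracle access [7]. Completion times of biased and unbiased parallel estimators are compared in [22]. Our setting differs in that the cheap chain may be simulated freely, the procedure need not be a Markov chain, and the criterion is the variance per expensive evaluation.

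Our estimators are assembled from known parts:

- Prefetching is due to Brockwell [4], and was combined with DA in [3].
- A branching Markov chain has the variance of an independent sample, up to a constant, below the Kesten–Stigum threshold [13]; see Rohe [19].
- Chebyshev acceleration is classical [10].
- Rejection sampling on a set of moderate weights, followed by Kac's formula, is used by Douc, Durmus, Enfroy and Olsson [8]; see also [5].
- Randomised truncation comes from [16, 18].

What is new in the upper bounds is the schedule, which prefetches deeply while the population is small. It resembles Valiant's parallel maximum algorithm [20]. The lower bounds end with the standard unvisited-cell argument [2]. Their new ingredient is a covering lemma for the trees that can be explored in $r$ rounds.

### 1.2. Outline

Section 2 defines the procedures and states the results, and Section 3 collects notation and two basic tools. Sections 4–6 construct the estimators. Section 7 gives the lower bounds, and Section 8 concludes. The longer proofs are in the appendices.

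## 2. Corrections in several rounds

Let $P$ be a Markov kernel which is reversible with respect to an approximate marginal $\pi_a$. A *correction* at $\theta$ draws $Z\sim Q(\theta,\cdot)$ and returns two numbers, $W(x)\ge0$ and $f(x)$, where $x=(\theta,Z)$. Define
$$\mu(\mathrm dx)=\pi_a(\mathrm d\theta)Q(\theta,\mathrm dz),\qquad c_w=\mu(W)\in(0,\infty),\qquad \nu(\mathrm dx)=c_w^{-1}W(x)\mu(\mathrm dx).$$
A *problem* is a tuple $(\pi_a,P,Q,W,f)$ with $\nu(f^2)\le1$, and the aim is to estimate $\nu(f)$. In the latent variable models of [21], $Z$ is for instance the output of a particle filter, $W$ is its total weight divided by the approximate likelihood, and $f$ is a weighted average over the particles.

The DA kernel $K$ proposes $\theta'\sim P(\theta,\cdot)$, corrects it, and accepts $x'$ with probability $\min\{1,W(x')/W(x)\}$. It is $\nu$-reversible. We denote its right spectral gap in $L^2(\nu)$ by $\operatorname{gap}(K)$.

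### 2.1. An algorithmic description

**Definition 1.** An *$r$-round procedure* grows a forest whose vertices carry states. Each round has two phases.

- **Phase 1.** Add finitely many vertices. Each is either a root, with an independent state from $\pi_a$, or a child of any existing vertex, with state drawn from $P$ given the state of its parent.
- **Phase 2.** Choose a finite list of vertices, correct them simultaneously, and observe their values of $W$ and $f$.

The choices may be randomised, and may depend on the observations of earlier rounds. The output is any function of the observations and the randomisation. The *cost* is the number of corrections.

The procedure is a *non-negative weighting* if its output is $\sum_v a_vf(x_v)$ with $a_v\ge0$, where the corrected vertices and the $a_v$ are chosen without using the values of $f$.

Independent draws from $\pi_a$ idealise a well-thinned approximate chain. We study two classes of problems.

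**Definition 2.** Let $0<\gamma\le2^{-9}$ and $M\ge1/\gamma$. The class $\mathcal B$ consists of the problems with
$$\operatorname{gap}(K)\ge\gamma,\qquad c_w\ge1,\qquad W\le M.$$
In the larger class $\mathcal U$, the last condition is replaced by $\nu(W\le M)\ge1/2$.

For a class $\mathcal P$, let $\mathcal R_{n,r}(\mathcal P)$ be the infimum of the worst-case mean square error over $r$-round procedures whose expected cost is at most $n$ on every problem in $\mathcal P$. Define $\mathcal R^+_{n,r}(\mathcal P)$ in the same way for non-negative weightings. The procedures may know $\gamma$ and $M$.

### 2.2. Comparison with delayed acceptance

On $\mathcal B$, the asymptotic variances of IS and DA are at most $M$ and $2/\gamma$, respectively. We interpolate between these orders by
$$\Lambda(x)=\gamma^{-1}(\gamma M)^{\exp(-x)},$$
which decreases from $\Lambda(0)=M$ to $\Lambda(\infty)=1/\gamma$. Throughout,
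$$s=\gamma(r-1),\qquad \varphi(s)=\max\{s,\sqrt s\},$$
and $c,C$ denote positive absolute constants whose values may change.

**Theorem 1.** For every $r\ge1$ and all $n\ge n_0(\gamma,M,r)$,

(i) $\;c\,\Lambda(C\varphi(s))\le n\,\mathcal R_{n,r}(\mathcal B)\le C\,\Lambda(c\,\varphi(s))$,

(ii) $\;c\,\Lambda(Cs)\le n\,\mathcal R^+_{n,r}(\mathcal B)\le C\,\Lambda(cs)$.

**Theorem 2.** For all $n\ge n_0(\gamma,M,r)$,

(i) if $0<s\le1$, then $\;c\,n^{-C\sqrt s}\le\mathcal R_{n,r}(\mathcal U)\le C\,n^{-c\sqrt s}$,

(ii) if $s\ge240$, then $\;c\,\Lambda(Cs)\le n\,\mathcal R_{n,r}(\mathcal U)\le n\,\mathcal R^+_{n,r}(\mathcal U)\le C\,\Lambda(cs)$.

**Corollary 3.** Let $A$ exceed an absolute constant, and let $\gamma M\ge A^4$. For either class, with or without the sign restriction, the least $r$ for which $\limsup_n n\,\mathcal R_{n,r}\le A/\gamma$ is within absolute constant factors of
$$\frac1\gamma\,\log\frac{\log(\gamma M)}{\log A}.$$

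*Proof.* Put $y=\log(\gamma M)/\log A\ge4$. For large $A$, the upper bounds show that $s\ge C\log y$ suffices. The lower bounds force $C\varphi(s)\ge\log(y/2)$, and therefore $s\ge c\log y$. ∎

For example, suppose that $1\le c_w\le2$ and that the Kullback–Leibler divergence $\nu(\log(W/c_w))$ is at most $H$. Then $\nu(\log^+(W/c_w))\le H+1$, so by Markov's inequality we may take $M=\max\{1/\gamma,2e^{2H+2}\}$ in $\mathcal U$. Thus $C\gamma^{-1}\log(2+H)$ rounds give variance $C/\gamma$, although IS may have infinite variance.

## 3. Notation and preliminaries

Norms are those of $L^2(\nu)$, and $\bar f=f-\nu(f)$. The lazy kernel $\bar K=(I+K)/2$ is a positive operator, with norm at most $1-\gamma/2$ on centred functions. Set
$$\ell=\lceil2/\gamma\rceil\le3/\gamma,\qquad G=\bar K^\ell,$$
so that $G$ has norm at most $1/e$ on centred functions. Let $\mathsf C=\{W\le M\}$ and $\nu_0=\nu(\cdot\mid\mathsf C)$. Then $\nu_0\le2\nu$ on $\mathcal U$, and $\nu_0=\nu$ on $\mathcal B$.

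**Lemma 4.** For a problem in $\mathcal U$, one round of cost $\lceil4MN\rceil$ either fails, with probability at most $e^{-N/4}$, or produces $N$ independent *seeds* with law $\nu_0$.

*Proof.* Correct independent roots, and keep each with probability $W\mathbb I_{\mathsf C}/M$. The kept states have law $\nu_0$, and their number is binomial with mean at least $2N$. Use the first $N$, and apply Chernoff's bound. ∎

On failure we output zero, which has squared error at most one. Suppose that on $\mathcal B$ a seed can be turned into an unbiased estimate with variance at most $v$, using $r-1$ further rounds and at most $k$ corrections. Averaging over seeds gives
$$\limsup_{n\to\infty}n\,\mathcal R_{n,r}(\mathcal B)\le(4M+k)v.\tag{1}$$

**Lemma 5** (prefetching [4]). From a corrected state, $d$ steps of $\bar K$ can be simulated in one round with at most $2^d-1$ corrections.

*Proof.* Proposals depend on $\theta$ only. Generate a proposal for every accept-reject history of length less than $d$, correct them all, and then make the decisions in order. A lazy step counts as a rejection. ∎

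## 4. Branching estimators

A seed costs about $M$ corrections, so we want many nearly independent descendants from each. The early generations of a branching chain are small, and can afford deep prefetching.

**Algorithm 1.** Fix $J\ge0$ and $d\ge1$, and put $d_i=2^{J-i}d$. Generation $0$ is the seed. For $i=1,\dots,J$, every member $x$ of generation $i-1$ has $4^{d_i}$ independent children with law $G^{d_i}(x,\cdot)$. Output the average $Y$ of $f$ over generation $J$.

**Proposition 6.** Let $B=4^{(2^J-1)d}$ be the size of generation $J$. Algorithm 1 takes $J\ell$ rounds and at most $2\ell2^dB$ corrections. If the seed has law $\nu$, then $\mathbb EY=\nu(f)$ and $\operatorname{Var}Y\le3/B$.

*Proof.* Let $D_i=\sum_{k>i}d_k=d_i-d$. These are distinct non-negative integers, and generation $i$ has size $B_i=4^{-D_i}B$. By Lemma 5, generation $i\ge1$ takes $\ell$ rounds and at most
$$B_i\,\ell\,2^{d_i}=\ell\,2^dB\,2^{-D_i}$$
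corrections. Summing over $i$ gives the cost.

All individuals have law $\nu$. Given generations $0,\dots,i$, the conditional mean of $Y-\nu(f)$ is the average of $G^{D_i}\bar f$ over generation $i$. Orthogonality of martingale increments and conditional independence of the children give
$$\operatorname{Var}Y\le\sum_{i=0}^J\frac{\|G^{D_i}\bar f\|^2}{B_i}\le\frac1B\sum_{i=0}^J\Big(\frac4{e^2}\Big)^{D_i}\le\frac3B.\qquad∎$$

Choose $d=1+\lfloor\log_2(\gamma M)/(2^{J+1}-1)\rfloor$, so that $2^dB\ge\gamma M$. The estimator is a non-negative weighting, and (1) gives
$$\limsup_{n\to\infty}n\,\mathcal R^+_{n,1+J\ell}(\mathcal B)\le\frac{30\cdot2^d}{\gamma}\le\frac{60}\gamma\,(\gamma M)^{1/(2^{J+1}-1)}.\tag{2}$$
Successive blocks of $\ell$ rounds therefore reduce the exponent through $1,\frac13,\frac17,\frac1{15},\dots$ For $s\ge3$ we may take $J=\lfloor s/3\rfloor\ge s/6$. This proves both upper bounds of Theorem 1 for $s\ge3$.

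## 5. Signed weights

Unlike DA, IS type estimators allow negative weights [21]. These help when the number of rounds is below the relaxation time.

Let $0<s\le3$ and $d\ge0$. Let $\psi(x)=\sum_{k=0}^d\psi_kx^k$ be a polynomial with $\psi(1)=1$. From a seed, run $b=200^d$ independent chains $(X^{(i)}_k)_{0\le k\le d}$ with kernel $\bar K^{r-1}$, and output
$$Y=\frac1b\sum_{i=1}^b\sum_{k=0}^d\psi_kf(X_k^{(i)}).$$
By Lemma 5, this takes $r-1$ rounds and at most $(r-1)400^d$ corrections.

**Proposition 7.** If the seed has law $\nu$, then $\mathbb EY=\nu(f)$, and the following hold.

(i) If $\psi(x)=T_d(e^{s/2}x)/T_d(e^{s/2})$, where $T_d$ is the Chebyshev polynomial, then $\operatorname{Var}Y\le8e^{-2d\sqrt s}$.

(ii) If $\psi(x)=x^d$, then $\operatorname{Var}Y\le2e^{-ds}$.

*Proof.* Conditioning on the seed and using Minkowski's inequality,
$$\operatorname{Var}Y\le\|\psi(\bar K^{r-1})\bar f\|^2+\frac1b\Big(\sum_k|\psi_k|\Big)^2.$$
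On centred functions, the spectrum of $\bar K^{r-1}$ lies in $[0,e^{-s/2}]$. This gives (ii).

For (i), put $y=e^{s/2}\ge\cosh\sqrt s$. Then $T_d(y)\ge\frac12e^{d\sqrt s}$, so the first term is at most $4e^{-2d\sqrt s}$. The non-zero coefficients of $T_d$ alternate in sign, so
$$\sum_k|\psi_k|=\frac{|T_d(\mathrm iy)|}{T_d(y)}\le\frac{(y+\sqrt{y^2+1})^d}{y^d/2}\le2(1+\sqrt2)^d.$$
The second term is therefore at most $4(6/200)^d\le4e^{-2d\sqrt3}$. ∎

Take $d=\lfloor\frac16\log(\gamma M)\rfloor$. Since $400<e^6$, the cost per seed is at most $3M$. In the two cases, (1) gives the bounds
$$CM(\gamma M)^{-\sqrt s/3}\le C\Lambda(\sqrt s/3)\qquad\text{and}\qquad CM(\gamma M)^{-s/6}\le C\Lambda(s/6).$$
The case $s=0$ is (2) with $J=0$. This completes the upper bounds of Theorem 1.

For the upper bound of Theorem 2(i), spend $\lfloor n/2\rfloor$ corrections on finding a single seed, and take $d=\lfloor\frac16\log n\rfloor$ in Proposition 7(i). The further cost is $o(n)$. Because $\nu_0\le2\nu$, the mean square error is at most $16e^{-2d\sqrt s}\le Cn^{-\sqrt s/3}$, plus an exponentially small failure probability.

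## 6. Unbounded weights

On $\mathcal U$, the seeds miss the set $\{W>M\}$. Excursions into that set restore the missing mass, but their lengths are unbounded. The next result removes this obstacle.

**Proposition 8.** For a problem in $\mathcal U$, a seed can be turned into a finite non-negative weighted sample $\zeta=\sum_i\omega_i\delta_{x_i}$ such that
$$\mathbb E\zeta(g)=\frac{\nu(g)}{\nu(\mathsf C)},\qquad\mathbb E\zeta(g)^2\le C\nu(g^2)\qquad\text{for all }g\in L^2(\nu).$$
This takes at most $40\ell$ rounds. The expected cost is at most $C\ell$, and the expected number of points is at most $4$.

The proof is given in Appendix A.

*Proof of the upper bound in Theorem 2(ii).* Take $J=\lfloor s/3\rfloor-40\ge s/7$, and $d$ as in (2). Run Algorithm 1 independently from every point $x_i$ of $\zeta$, obtaining $Y_i$, and put $\xi=\sum_i\omega_iY_i$. This uses at most $r$ rounds in all. The expected cost per seed, including the first round, is at most $C2^dB/\gamma$.

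Let $h(x)$ and $v(x)$ be the mean and variance of $Y-\nu(f)$ when Algorithm 1 starts from $x$. Proposition 6 gives $\nu(h)=0$ and $\nu(h^2+v)\le3/B$. Hence $\xi-\nu(f)\zeta(1)$ is centred, and its variance is
$$\mathbb E\zeta(h)^2+\mathbb E\sum_i\omega_i^2v(x_i)\le\mathbb E\zeta(h)^2+\mathbb E\zeta(\sqrt v)^2\le C/B.$$

With $N$ seeds, output $\sum_k\xi_k/\sum_k\zeta_k(1)$ if the denominator is at least $N/2$, and zero otherwise. The $\zeta_k(1)$ are non-negative, with mean at least one and second moment at most $C$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that the second case has probability at most $e^{-cN}$. The mean square error is thus at most $C/(NB)+2e^{-cN}$. Multiplying by the cost gives $C2^d/\gamma$ in the limit, and we conclude as in (2). ∎

## 7. Lower bounds

### 7.1. The explored forest

All our test problems have the following form. Let $P_0$ be reversible with respect to a law $p$ on a countable set of *live* states. Add a *dead* state $\dagger$, with $P_0(\dagger,\dagger)=1$ and $W(\dagger)=f(\dagger)=0$. Corrections are deterministic, and
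$$\pi_a=\varepsilon p+(1-\varepsilon)\delta_\dagger,\qquad P(\theta,\cdot)=\tfrac12P_0(\theta,\cdot)+\tfrac12\pi_a.\tag{3}$$
In particular, the approximate chain mixes rapidly.

Give each vertex three independent variables:

- A fair coin decides whether the vertex is a *restart*, that is, a fresh draw from $\pi_a$. Roots are always restarts.
- A Bernoulli$(\varepsilon)$ variable decides whether a restart is live.
- A uniform variable generates the live state, from $p$ or from $P_0$.

Cutting the edge above each restart splits the forest into *components*, each entirely live or entirely dead. Ancestors and descendants are henceforth taken within components, unless stated otherwise.

A vertex is *explored* in the first round in which it or one of its descendants is corrected. Let $F$ be the forest of live explored vertices. A vertex of $F$ is a *source* if it is explored in the same round as the root of its component. For any other $v\in F$, let $v^-$ be its nearest ancestor explored in an earlier round, and let $d(v)$ be the distance from $v$ to $v^-$. The *mass* of $F$ is $\mathfrak m=\sum_v2^{d(v)}$, summed over non-sources.

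**Lemma 9.** If the expected cost is at most $n$, then
$$\mathbb E\,\#\{\text{sources}\}\le2\varepsilon n,\qquad\mathbb E\,\mathfrak m\le2n,\qquad\mathbb E|F|\le4n.$$

So no procedure avoids the exponential cost of prefetching. The next lemma shows that, as a consequence, a forest explored in few rounds is clustered. A *cone* of height $t$ consists of a vertex, its apex, together with its descendants within distance $t$.

**Lemma 10.** Suppose that $\varepsilon=1/M$ and that the expected cost is at most $n$. Let $\lambda\ge\kappa>0$, and put
$$\sigma=3\lambda(r-1),\qquad a=e^{-\sigma}\log(\kappa M)-6.$$
Assume that $a\ge0$ and $\min\{1,\sigma\}\log(\lambda/\kappa)\le6$. Then $F$ can be covered by cones whose heights $t_i$ satisfy
$$\mathbb E\sum_ie^{\lambda t_i/2}\le4\kappa ne^{-a}.$$
The cover depends only on the shape of $F$ and on the rounds of exploration.

Both lemmas are proved in Appendix B.

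### 7.2. General procedures

Suppose that, when $f\equiv0$, a procedure corrects no state in a set $I$ with probability at least $1/2$. We then say that it *misses* $I$. On that event its output is the same for the two functions $f=\pm\nu(I)^{-1/2}\mathbb I_I$, whose means are $\pm\nu(I)^{1/2}$. For one of them, the mean square error is therefore at least $\nu(I)/2$.

**Proposition 11.** Let $n\ge n_0(\gamma,M,r)$, and consider an $r$-round procedure with expected cost at most $n$ on the class in question.

(i) On some problem in $\mathcal B$, it misses a set with $\nu(I)\ge c\,\Lambda(C\varphi(s))/n$.

(ii) If $0<s\le1$, then on some problem in $\mathcal U$ it misses a set with $\nu(I)\ge c\,n^{-C\sqrt s}$.

The proof is given in Appendix C. Since $\mathcal B\subset\mathcal U$, the lower bounds of Theorems 1(i) and 2 follow.

### 7.3. Non-negative weightings

*Proof of the lower bound in Theorem 1(ii).* In (3), take two live states with $W=M$, let $P_0$ switch between them with probability $\gamma$, and set $\varepsilon=1/M$. Then $c_w=1$ and $\operatorname{gap}(K)\ge\gamma$. Let $f$ be the indicator of one live state.

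Take $\kappa=\gamma$ and $\lambda=16\gamma$ in Lemma 10, so that $a=e^{-48s}\log(\gamma M)-6$. If $a<0$, then $\Lambda(48s)\le e^6/\gamma$, and the claim follows from Theorem 1(i). Otherwise, assign each live corrected vertex to one cone containing it. Let $S_i$ be the total weight assigned to cone $i$, and put $S=\sum_iS_i$ and $\Psi=\sum_ie^{8\gamma t_i}$.

The forest, the cones and the weights do not depend on the uniform variables. Given all the other variables, the values of $f$ are non-negatively correlated. Within cone $i$, their covariances are at least $\frac14(1-2\gamma)^{2t_i}\ge\frac14e^{-8\gamma t_i}$. By the Cauchy–Schwarz inequality, the conditional mean square error is at least
$$\frac14\Big[(1-S)^2+\sum_iS_i^2e^{-8\gamma t_i}\Big]\ge\frac1{4(1+\Psi)}.$$
Jensen's inequality and $\mathbb E\Psi\le4\gamma ne^{-a}$ give $n\,\mathcal R^+_{n,r}(\mathcal B)\ge c\,\Lambda(48s)$ for large $n$. ∎

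## 8. Discussion

The worst-case efficiency of DA is available with a number of synchronisations that does not depend on the sample size. Our estimators also keep the two-phase structure of [21], because different seeds are processed independently. If seeds are selected from a Harris ergodic approximate chain instead of independent draws, the self-normalised estimators remain consistent by [21, Lemma 1].

When $\pi_a$ is a prior, $P$ is a prior-reversible proposal and $W$ is the likelihood, $K$ is an ordinary Metropolis–Hastings kernel. The upper bounds apply there too.

The results have three limitations. They are worst-case over $f$, and for a particular function either IS or DA may do much better. The lower bounds treat $P$ as a simulator and do not let the procedure inspect the states, so they do not exclude gains from smoothness or other known structure. Finally, the constants in the exponents are far apart, and we have not determined their sharp values.

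## Appendix A. Proof about excursions

*Proof of Proposition 8.* Let $\mathsf D=\{W>M\}$ and $q=3/4$. If $g$ vanishes outside $\mathsf D$, then $\nu(g)^2\le\|g\|^2/2$, and
$$0\le\langle g,Gg\rangle\le\nu(g)^2+e^{-1}\big(\|g\|^2-\nu(g)^2\big)\le q\|g\|^2.$$
Thus $\|\mathbb I_{\mathsf D}G\mathbb I_{\mathsf D}\|\le q$. For any $g$, the functions $g_k=(G\mathbb I_{\mathsf D})^kg$ satisfy $\|g_k\|\le q^{k-1}\|\mathbb I_{\mathsf D}g\|$ for $k\ge1$. Hence $\|g_k\|\le2q^k\|g\|$ for all $k\ge0$.

For a $G$-chain started from $\nu_0$, define
$$\nu_t(g)=\mathbb E[g(X_t);\,X_1,\dots,X_t\in\mathsf D]=\nu_0(g_t).$$
Since $\|\mathrm d\nu_0/\mathrm d\nu\|\le\sqrt2$ and $\|\mathbb I_{\mathsf D}\|\le1/\sqrt2$, we have $\nu_t(1)\le2q^t$. By reversibility, $\nu(\mathsf C)\nu_t(g)$ is the stationary expectation of $g(X_0)$ on the event that $\mathsf C$ is first visited at time $t$. Summing over $t$ gives Kac's formula,
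$$\sum_{t\ge0}\nu_t=\frac{\nu}{\nu(\mathsf C)}\le2\nu.$$

Construct $\zeta$ as follows.

1. Draw a level $t\ge0$ with probability $p_t=(1-q^{1/4})q^{t/4}$. Put $u=\lfloor t/2\rfloor$ and $m=\lceil q^{-u}\rceil$.
2. Run the $G$-chain from the seed for $u$ steps, killing it if it returns to $\mathsf C$.
3. If it survives, run $m$ independent continuations for $t-u$ steps, with the same killing.
4. Give each surviving endpoint the weight $1/(mp_t)$.

Then $\mathbb E[\zeta(g)\mid t]=\nu_t(g)/p_t$, which gives the mean. Conditioning on the state at time $u$,
$$p_t^2\,\mathbb E[\zeta(g)^2\mid t]\le\nu_u(g_{t-u}^2)+\frac{\nu_t(g^2)}m\le10q^u\nu(g^2).$$
The second moment bound follows because $\sum_tq^{\lfloor t/2\rfloor}/p_t<\infty$.

The expected number of continuations is $m\nu_u(1)\le4$. Simulate every path by Lemma 5, with $1+\lfloor t/20\rfloor$ steps of $\bar K$ per round. Steps 2 and 3 then take at most $20\ell$ rounds each. The expected cost is at most
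$$5\cdot20\ell\sum_tp_t\,2^{1+t/20}\le C\ell,$$
since $2q^5<1$. ∎

## Appendix B. Proofs about the explored forest

*Proof of Lemma 9.* Reveal the three variables of a vertex when it is explored. Exploration moves upwards from a corrected vertex, and stops at a restart or at a vertex explored earlier. Everything the procedure observes is determined by the revealed variables. At the start of a round, the variables of unexplored vertices are therefore independent of the past, with their original laws.

Fix a vertex $y$ which is corrected in this round and was not explored earlier. Its exploration path can end in two ways.

First, it may end at a restart not explored in an earlier round. The number of new vertices on the path is dominated by a geometric variable with mean $2$, and the restart is independently live with probability $\varepsilon$. Such paths contribute at most $2\varepsilon$ sources per correction in expectation.

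Second, it may reach a vertex explored in an earlier round. The distance $D$ from $y$ up to the nearest such vertex in the uncut forest is known in advance, and the path reaches it with probability $2^{-D}$. The new vertices then have mass at most $2+\dots+2^D<2^{D+1}$. The expected contribution is at most $2$.

Every vertex of $F$ lies on one of these paths. Summing over corrections gives the first two bounds, and $|F|\le\#\{\text{sources}\}+\mathfrak m$ gives the third. ∎

*Proof of Lemma 10.* For $v\in F$, set $v_0=v$ and $v_{j+1}=v_j^-$, until a source $v_k$ is reached. The rounds of exploration decrease strictly, so $k\le r-1$. Put
$$t_j=\operatorname{dist}(v,v_j),\qquad u_j=a+\lambda t_j,\qquad m_j=\sum_{i\le j}2^{d(v_i)}\quad(j<k).$$
Call $v$ *heavy* if $\kappa m_j\ge e^{u_j}$ for some $j<k$, and *light* otherwise.

*Heavy vertices.* For the least such $j$, let $S(v)=\{v_0,\dots,v_j\}$ and $t(v)=t_j$. Go through the heavy vertices in order of decreasing $t(v)$, selecting $v$ whenever $S(v)$ is disjoint from the sets already selected. For each selected $y$, take the cone of height $2t(y)$ whose apex is the highest vertex of $S(y)$.

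Every heavy $v$ has $S(v)\cap S(y)\ne\emptyset$ for some selected $y$ with $t(y)\ge t(v)$, so $v$ lies in the cone of $y$. By disjointness,
$$\sum_{y\text{ selected}}e^{\lambda t(y)}\le\kappa e^{-a}\,\mathfrak m.\tag{4}$$

*Light vertices.* Let $g=\frac12\log(\lambda/\kappa)\ge0$. Apply $x\le e^x$ to $x=d(v_j)\log2-2u_j-2g$, and multiply by $\lambda/\log2$. This gives
$$u_{j+1}-u_j=\lambda d(v_j)\le3\lambda(u_j+g)+\eta_j,\qquad\eta_j=\frac{\kappa\,2^{d(v_j)}e^{-2u_j}}{\log2}.$$
Because $v$ is light and $a\ge0$, we have $e^{u_j}\ge\max\{1,\kappa m_j\}$. Therefore
$$\sum_{j<k}\eta_j\le\frac\kappa{\log2}\int_0^\infty\frac{\mathrm dm}{\max\{1,\kappa m\}^2}=\frac2{\log2}<3.$$
Iterating the recursion yields $u_k+g\le e^\sigma(a+g+3)$, whence
$$u_k\le e^\sigma\big(a+3+g\min\{1,\sigma\}\big)\le e^\sigma(a+6)=\log(\kappa M).$$
Define $T$ by $e^{\lambda T}=\kappa Me^{-a}$. Then $t_k\le T$, so the cones of height $T$ at the sources cover all light vertices.

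By Lemma 9, these cones contribute at most $(2n/M)e^{\lambda T}=2\kappa ne^{-a}$ in expectation. The cones in (4) contribute at most the same amount. ∎

## Appendix C. Proofs about missed sets

*Proof of Proposition 11(i).*

**The test problem.** For every $m$, there is an $8$-regular multigraph on $m^2$ vertices whose non-trivial adjacency eigenvalues have modulus at most $5\sqrt2$. This is the Margulis–Gabber–Galil graph [12, Theorem 8.2]. Let $\Gamma$ be its bipartite double cover. It has $N=8m^2$ edges, and the second largest eigenvalue of its random walk is less than $8/9$. We call its vertices *hubs*.

Put $L=\lfloor(18\gamma)^{-1/2}\rfloor\ge2$ and $\kappa=L^{-2}\in[18\gamma,72\gamma]$. Replace each edge of $\Gamma$ by a path of length $L$, and let $P_0$ be the simple random walk on the resulting graph. Use (3) with $\varepsilon=1/M$ and with $W=M$ on live states.

Consider an eigenfunction $h$ of $P_0$ with eigenvalue $\cos\vartheta$, where $0<\vartheta<\pi/L$. Along each path,
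$$h(i)=\frac{h(0)\sin((L-i)\vartheta)+h(L)\sin(i\vartheta)}{\sin(L\vartheta)}.$$
Substituting this into the equation at the hubs shows that $\cos(L\vartheta)$ is an eigenvalue of the walk on $\Gamma$. Hence
$$1-\cos\vartheta\ge\frac{1-\cos(L\vartheta)}{L^2}\ge\frac\kappa9.$$
The bound $1-\cos\vartheta\ge\kappa/9$ also holds for $\pi/L\le\vartheta\le\pi$. So $\operatorname{gap}(K)\ge\frac12\operatorname{gap}(P_0)\ge\kappa/18\ge\gamma$, and the problem is in $\mathcal B$.

The interior $I_e$ of the path replacing an edge $e$ has $\nu(I_e)\ge1/(2N)$. Take $f\equiv0$, and let $U$ be the number of interiors that contain a state of $F$. We shall prove, for every $m$, that
$$\mathbb EU\le900\,\kappa ne^{-a_0},\qquad\text{where }a_0\ge e^{-33\varphi(s')}\log(\kappa M)-6,\quad s'=\kappa(r-1),\tag{5}$$
and $a_0$ does not depend on $n$ or $m$. For large $n$, choose $m$ so that $N/(\kappa ne^{-a_0})\in[1800,2000]$. Then some $I_e$ is missed, and the claim follows since $\gamma\le\kappa\le72\gamma$.

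If $r=1$, all vertices of $F$ are sources, and (5) holds with $a_0=\log(\kappa M)$. Assume from now on that $r\ge2$.

**Reduction to arrivals.** Call $v\in F$ an *arrival* if it is at a hub, it has a proper ancestor at a hub, and the nearest such ancestor is at a different hub. Let $H$ be the number of distinct hubs occupied by arrivals.

Any other occupied hub is the state of a component root, or an endpoint of the path containing that state. An occupied interior either contains a component root or adjoins an occupied hub. Component roots are sources, so
$$U\le8H+17\,\#\{\text{sources}\}.\tag{6}$$

The observations do not depend on the uniform variables, so we may condition on all the other variables. By reversibility, the states along the ancestral line of $v$, read upwards, then form a stationary simple random walk. Extend this walk indefinitely. It starts at a hub with probability $1/L$. From there it reaches another hub before returning with probability $1/L$. Thus $v$ is an arrival with probability at most $\kappa$.

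In particular $\mathbb EH\le4\kappa n$, and the bound on $\mathbb EU$ in (5) always holds with $a_0=0$.

**Counting within cones.** Put $\beta=2\max\{1,1/\sqrt{s'}\}$ and $\lambda=5\beta\kappa$. In Lemma 10 we then have $\sigma=30\varphi(s')$, and
$$\min\{1,\sigma\}\log(5\beta)\le\log300<6.$$
If $a<0$, then $a_0=0$ satisfies (5). Otherwise, take the cover of Lemma 10, and set $a_0=a/(1+5/\beta)$. Since $5/\beta\le3\varphi(s')$, this $a_0$ satisfies the lower bound in (5).

A *crossing* is a passage of the walk from one hub to the next different hub. The durations of successive crossings are independent, and are distributed as the exit time $\tau$ from $(-L,L)$ of a simple random walk $(S_j)$ started at $0$. Optional stopping of the martingale $\cosh(\beta S_j/L)\cosh(\beta/L)^{-j}$ gives
$$\mathbb E\cosh(\beta/L)^{-\tau}=\frac1{\cosh\beta}\le e^{-\beta/2}.$$
So $k$ crossings are completed within $t$ steps with probability at most $\exp(\beta^2\kappa t/2-\beta k/2)$. This is at most $e^{-a_0}$ for
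$$k=k(t)=\lceil\beta\kappa t+2a_0/\beta\rceil.$$

Assign each $v\in F$ to one cone containing it, of height $t$ say. Call $v$ *bad* if it is an arrival and its upward walk completes more than $k(t)$ crossings within $t$ steps. By the strong Markov property at the end of the first crossing, this has probability at most $\kappa e^{-a_0}$. The expected number of bad vertices is thus at most $4\kappa ne^{-a_0}$.

An arrival which is not bad is within $\Gamma$-distance $k(t)$ of one of at most two hubs determined by the state of the apex. In each cone, such arrivals occupy at most
$$3\cdot8^{k(t)}\le24\,e^{\lambda t/2}e^{5a_0/\beta}$$
hubs. Lemma 10 now gives
$$\mathbb EH\le96\,\kappa ne^{-a+5a_0/\beta}+4\kappa ne^{-a_0}=100\,\kappa ne^{-a_0}.$$
Finally, $2n/M\le2\kappa ne^{-a_0}$ because $a_0\le\log(\kappa M)$. Hence (6) implies (5). ∎

*Proof of Proposition 11(ii).*

**The test problem.** Put
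$$L=\lfloor(512\gamma)^{-1/2}\rfloor\ge1,\qquad D=\lceil2\log_2n\rceil,\qquad T=rD,$$
$$i_0=L+D,\qquad h=\big\lceil T/L+2\sqrt{T\log n}\,\big\rceil.$$
The live states are $i=0,1,2,\dots$, with
$$W(i)=2^{1+\min\{(i-L)^+,\,D\}},\qquad p(i)\propto e^{-i/L}/W(i).$$
Let $P_0$ be the Metropolis chain for $p$ with proposals $\pm1$, and use (3) with $\varepsilon=1/2$. Then $c_w\ge1$ and $\nu(i)=(1-e^{-1/L})e^{-i/L}$, so $\nu(W\le M)\ge\nu(i\le L)\ge1/2$.

We have $K(i,i-1)\ge1/8$ for $i\ge1$. Of any set and its complement, one omits $0$. Call it $A$, and consider its least element. The stationary flow out of $A$ is then at least $(1-e^{-1/L})\nu(A)/8$. The conductance $\Phi$ is therefore at least $1/(16L)$, and Cheeger's inequality [14] gives $\operatorname{gap}(K)\ge\Phi^2/2\ge\gamma$. The problem is in $\mathcal U$.

Let $I=\{i\ge i_0+2h\}$. Since $1/L\le C\sqrt\gamma$ and $\gamma r\le2s\le2$,
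$$\nu(I)=e^{-(i_0+2h)/L}\ge c\,n^{-C\sqrt s}.$$

**A modified experiment.** Take $f\equiv0$. Stop the procedure before any round that would take its cost above $10n$. By Markov's inequality, this happens with probability at most $1/10$.

Call a vertex an *entry* if its state is $i_0+h$ and no proper ancestor has that state. Give every vertex a second uniform variable, and use it to generate the state exactly when the vertex is a proper descendant of an entry. This does not change any laws.

Now modify the experiment by reporting $W=2^{1+D}$ at all proper descendants of entries, whatever their states. For the stopped procedure in the modified experiment, $F$ and its entries are independent of the second uniform variables. Consider three events.

(a) Some exploration path has more than $D$ new vertices. This has probability at most $10n2^{-D}\le10/n$. Outside this event, every vertex of $F$ is within distance $T$ of its component root.

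(b) Some component root in $F$ has state at least $i_0$. Since $p(i\ge i_0)\le2\cdot2^{-D}$, this has probability at most $20/n$.

(c) Some corrected vertex, at distance at most $T$ below an entry, has a state differing from $i_0+h$ by $h$ or more. On $\{i\ge i_0\}$, the increments of $P_0$ are independent and identically distributed in $[-1,1]$, with mean of modulus at most $1/L$. Hoeffding's maximal inequality [11] bounds the probability that their centred partial sums reach modulus $x$ within $T$ steps by $2e^{-x^2/(2T)}$. With $x=2\sqrt{T\log n}$, the event has probability at most $10n\cdot2n^{-2}=20/n$.

Outside these events all reports are truthful, so the modified and true experiments coincide. Moreover, no corrected state lies in $I$, because such a vertex would descend from an entry. The original procedure therefore corrects no state in $I$ with probability at least $9/10-50/n$, which exceeds $1/2$ for large $n$. ∎
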